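# A binomial representation and the least favourable copula for Spearman's footrule correlation coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** How unreliable can Spearman's footrule be when only its population value $\varphi$ is specified? We answer this through an exact representation. Cancelling certain discordant neighbours in a sample arranged on a circle gives a count with a folded binomial law, for every copula and every sample size. It follows that a cyclic shift maximizes the sample footrule in increasing convex order among all copulas with footrule $\varphi$. We deduce a Chernoff bound with optimal exponent and constant, the worst-case exponents of both tails, and finite-sample confidence limits. We also prove that the largest mean squared error is $2(1-\varphi)(1+2\varphi)/n+O(n^{-3/2})$, although the bias can have the same order as the standard deviation. The sample footrule is asymptotically minimax over all distributions with continuous margins, with constant $9/4$.

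## 1 Introduction

Spearman's footrule measures the agreement of two rankings by their total absolute displacement. Let $(X,Y)$ have continuous margins $F,G$ and copula $C$, and put $U=F(X)$ and $V=G(Y)$. The population coefficient is
$$\varphi_C=1-3\,\mathrm E|U-V|\in[-\tfrac12,1].$$

Under independence, the sample coefficient $\varphi_n$ is asymptotically normal with variance $2/(5n)$ (Diaconis and Graham, 1977). Xia, Guan and Xu (2025) recover this result from two asymptotic representations, the second of which is
$$\varphi_n''=\frac3{n+1}\sum_{i=1}^n\Big(\frac23-|U_i-V_i|-U_i(1-U_i)-V_i(1-V_i)\Big).\tag{1.1}$$
They list nonparametric confidence intervals among the intended uses of such representations. Our starting point is that $\frac12\{|u-v|+u(1-u)+v(1-v)\}$ is a probability. It is the chance that a uniform point of the square is discordant with $(u,v)$ and lies on the other side of the diagonal. Thus (1.1) is a centred sum of vertex degrees in a bipartite graph. Every copula defines such a graph, and $\varphi_C$ determines its edge density. This suggests an extremal question: *among all copulas with a given footrule, which makes the sample footrule least reliable?*

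Related bounds are classical for statistics that are U-statistics. Daniels and Kendall (1947) bounded the variance of Kendall's tau by $2(1-\tau^2)/n$, and Birnbaum and Klose (1957) treated the Mann–Whitney statistic. For the footrule, normal limits under dependence are available for regular copulas (Genest, Nešlehová and Ben Ghorbal, 2010). Genest and Segers (2010) compare asymptotic variances with known and unknown margins under a positive dependence condition. Ansari and Rockel (2026, Corollary 1.7) found the exact range of $\mathrm{Var}|U-V|$ given $\varphi_C$. This settles the variance question for the average of the $|U_i-V_i|$, which requires known margins. For the rank statistic, the best bounds we know that hold for all copulas come from bounded differences (McDiarmid, 1989). They give a variance of about $9/n$, whatever the value of $\varphi_C$.

We obtain three kinds of results. First, we give an exact binomial representation and identify a copula that is least favourable at every sample size. Second, we derive sharp tail bounds and confidence limits. Third, we determine the worst-case mean squared error and show that no estimator improves on it asymptotically. No smoothness of $C$ is assumed anywhere.

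The representation is proved by inclusion–exclusion applied to a cancellation procedure. The mean squared error needs a separate argument, because mass near the diagonal produces a bias of order $n^{-1/2}$. We show that this mass lowers the variance of the linear part by enough to pay for the entire nonlinear part.

## 2 The binomial representation and its consequences

For $x\in[-\frac12,1]$ define
$$s(x)=\frac12\Big(1-\sqrt{\frac{1+2x}3}\Big),\qquad \sigma^2(x)=2(1-x)(1+2x).$$
We write $s=s(\varphi_C)$ and $\theta=s(1-s)$, so that
$$\theta=\mathrm E(U-V)_+=\frac{1-\varphi_C}6,\qquad \sigma^2(\varphi_C)=36\,\theta(1-4\theta).$$
Throughout, $n\ge2$ and $K_n\sim\mathrm{Bin}(n,s)$. Table 1 lists the three statistics to be compared.

**Table 1.** Notation and moments under an arbitrary copula.

| | Notation | Location | Expectation | Variance |
|---|---|---|---|---|
| Sample footrule | $\varphi_n$ | (2.1) | $\le\varphi_C+\frac{1-\varphi_C}{n+1}$ | Theorem 2.4 |
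| Bipartite form | $\varphi_n^*$ | (2.2) | $\varphi_C+\frac{1-\varphi_C}{n+1}$ | $\le v_n$ |
| Binomial form | $b_n(K_n)$ | (2.2) | $\varphi_C+\frac{1-\varphi_C}{n+1}$ | $v_n=\frac{36n\theta\{n-1-(4n-6)\theta\}}{(n+1)^2(n-1)}$ |

Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample with ranks $(R_i,S_i)$, and let $Z_i=(U_i,V_i)$. Ties have probability zero and are ignored. The sample footrule is
$$\varphi_n=1-\frac{6D_n}{n^2-1},\qquad D_n=\frac12\sum_{i=1}^n|R_i-S_i|=\sum_{i=1}^n(R_i-S_i)_+.\tag{2.1}$$

For $z=(u,v)$ and $z'=(u',v')$, write $z\succ z'$ if $u>u'$ and $v<v'$. Draw an arrow $Z_i\to Z_j$ when
$$Z_i\succ Z_j,\qquad U_i>V_i,\qquad U_j\le V_j .$$
With $N_n$ the number of arrows, put
$$\varphi_n^*=1-\frac{6N_n}{n^2-1},\qquad b_n(k)=1-\frac{6k(n-k)}{n^2-1}.\tag{2.2}$$

Now place $Z_1,\dots,Z_n$ clockwise on a circle. Whenever a surviving point has an arrow to the next surviving point, delete both. Continue as long as possible, and let $J_n$ be the number of deleted pairs. The order of the deletions does not matter (Lemma A.2). Define $\hat J_n$ in the same way, using the conditions $R_i>S_i$ and $R_j\le S_j$ in place of $U_i>V_i$ and $U_j\le V_j$. Let $\mathcal S_n$ be the $\sigma$-field generated by the unordered sample.

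**Theorem 2.1 (The binomial representation).** *For every copula and every $n$,*
$$J_n\overset d=\min(K_n,\,n-K_n).$$
*Moreover, almost surely,*
$$\varphi_n=\mathrm E\{b_n(\hat J_n)\mid\mathcal S_n\}\ \le\ \mathrm E\{b_n(J_n)\mid\mathcal S_n\}=\varphi_n^*.$$

**Remark 1.** Under independence, a point with $u>v$ is joined to a random point with probability
$$u(1-v)-\tfrac12(u-v)^2=\tfrac12\{|u-v|+u(1-u)+v(1-v)\},$$
and the case $u\le v$ is symmetric. Hence the Hájek projection of $\varphi_n^*-\mathrm E\varphi_n^*$ is exactly $\varphi_n''$ in (1.1).

Let $C_s$ be the *cyclic shift*, that is, the copula of $(U,\,U+s \bmod 1)$. Its footrule is $1-6s(1-s)$. The next theorem answers our question for every convex penalty on overstating agreement.

**Theorem 2.2 (The least favourable copula).** *Let $x\in[-\frac12,1]$, and let $g$ be nondecreasing and convex on $[b_n(n/2),1]$. Then*
$$\max_{C:\ \varphi_C=x}\mathrm E_C\,g(\varphi_n)=\mathrm E\,g\{b_n(K_n)\},\qquad K_n\sim\mathrm{Bin}(n,s(x)).$$
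*The maximum is attained by $C_{s(x)}$, simultaneously for all $n$ and $g$.*

For tail probabilities it is convenient to use the binomial scale. Define $s_n\in[0,\frac12]$ by $D_n=n^2s_n(1-s_n)$, or equivalently by $\varphi_n=b_n(ns_n)$. Put
$$\mathrm{kl}(t,s)=t\log\frac ts+(1-t)\log\frac{1-t}{1-s}.$$

**Theorem 2.3 (The worst-case tails).**

*(i) For every copula, every $n$ and $0\le t\le s$,*
$$\Pr(s_n\le t)\le2\exp\{-n\,\mathrm{kl}(t,s)\}.\tag{2.3}$$
*The factor $2$ cannot be replaced by a smaller absolute constant.*

*(ii) Fix $s\in(0,\frac12]$ and $t\in(0,\frac12)$ with $t\ne s$. Let $\mathcal A_n$ be $\{s_n\le t\}$ if $t<s$, and $\{s_n\ge t\}$ if $t>s$. Then*
$$\lim_{n\to\infty}\frac1n\log\sup_{C:\ s(\varphi_C)=s}\Pr\nolimits_C(\mathcal A_n)=-\mathrm{kl}(t,s).$$

**Corollary 2.1 (Confidence limits).** *Let $0<\alpha<1$ and*
$$\bar s=\max\{t\in[s_n,\tfrac12]:\ n\,\mathrm{kl}(s_n,t)\le\log(2/\alpha)\}.$$
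*For every copula and every $n$, we have $\varphi_C\ge1-6\bar s(1-\bar s)$ with probability at least $1-\alpha$.*

This limit uses only the ranks. More is available when the margins are unknown but equal, as for exchangeable replicates. Then $U_i>V_i$ is almost surely equivalent to $X_i>Y_i$, so $J_n$ is observable. Inverting its folded binomial law gives exact two-sided confidence sets of Clopper–Pearson type for $\varphi_C$. These sets depend on the order of the observations.

We turn to second moments, beginning with a counterpart of the Daniels–Kendall inequality.

**Theorem 2.4 (The variance bound).** *For every copula and $n\ge3$, with $\mu=\mathrm E\varphi_n$,*
$$\mathrm{Var}(\varphi_n)\le\frac{2n}{n^2+4}\,(1-\mu)\Big(1+2\mu+\frac3{n^2-1}\Big).$$

The squared bias can also be of order $1/n$ (Section 3.2). Nevertheless, including it does not increase the leading constant.

**Theorem 2.5 (The worst-case and minimax risks).**

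*(i) Uniformly in $x\in[-\frac12,1]$,*
$$\sup_{C:\ \varphi_C=x}n\,\mathrm E_C(\varphi_n-x)^2=2(1-x)(1+2x)+O(n^{-1/2}).$$

*(ii) Let $I\subseteq[-\frac12,1]$ be an interval of positive length. Let $\mathcal P_I$ consist of all bivariate distributions with continuous margins and $\varphi_C\in I$. Then*
$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P_I}\ n\,\mathrm E(T_n-\varphi_C)^2=\sup_{x\in I}\sigma^2(x),$$
*where the infimum is over all estimators, whether or not based on ranks. The limit is attained by $\varphi_n$. For $I=[-\frac12,1]$ it equals $\sigma^2(\frac14)=\frac94$.*

**Remark 2.** Several ingredients have precedents. The identity that expresses $D_n$ as a count of inversions between excedances and non-excedances is known; see Clarke, Steingrímsson and Zeng (1997). The cancellation is a circular form of bracket matching, as used by Greene and Kleitman (1976). Lemma A.2 can be read as a probabilistic form of the $e$-positivity of chromatic symmetric functions of complements of bipartite graphs (Stanley and Stembridge, 1993; Stanley, 1995). We prove it directly. The general convex domination of U-statistics due to Hoeffding (1963), applied to $\varphi_n^*$, would give the variance constant $36\theta(1-2\theta)$ instead of the sharp $36\theta(1-4\theta)$.

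## 3 Numerical studies

All values in this section come from closed formulas, so no simulation is needed.

### 3.1 Variances at footrule zero

Both independence and the cyclic shift with $s=s(0)\approx0.211$ have $\varphi_C=0$. The variances of $\varphi_n$ under these two copulas are, respectively,
$$\frac{2n^2+7}{5(n+1)(n-1)^2}\qquad\text{and}\qquad\frac{2n^2}{(n+1)^2(n-1)}.$$
Thus a test of $\varphi_C=0$ calibrated under independence can understate the variance by an asymptotic factor of five. By Theorem 2.5, no larger factor is possible. Table 2 shows that Theorem 2.4 is already close to sharp for moderate $n$.

**Table 2.** Values of, and bounds on, $n\,\mathrm{Var}(\varphi_n)$.

| | $n=10$ | $n=20$ | $n=50$ | $n=100$ |
|---|---|---|---|---|
| Independence | 0.465 | 0.426 | 0.409 | 0.404 |
| Cyclic shift | 1.837 | 1.910 | 1.962 | 1.980 |
| Theorem 2.4 for the cyclic shift | 2.119 | 2.080 | 2.037 | 2.019 |
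| Bounded differences, $9n^2/(n+1)^2$ | 7.438 | 8.163 | 8.651 | 8.823 |

### 3.2 An extremal copula with large bias

Fix $0<s<\frac12$. Obtain $V$ from $U$ by exchanging the intervals $[0,s]$ and $[1-s,1]$ by translation and fixing the points between them. Again $\theta=s(1-s)$.

Let $L_1$ and $L_2$ count the $U_i$ in the first and last interval. Summing the positive rank differences gives
$$D_n=L_2(n-L_2)+(n-L_1-L_2)(L_1-L_2)_+=L(n-L),\qquad L=\max(L_1,L_2).$$
Hence $\sqrt n(\varphi_n-\varphi_C)$ converges, with its moments, to $-\sigma(\varphi_C)\max(G_1,G_2)$. Here $(G_1,G_2)$ is standard bivariate normal with correlation $-s/(1-s)$. The maximum has second moment $1$ and mean $\{\pi(1-s)\}^{-1/2}$. This copula therefore also attains the constant in Theorem 2.5(i). At $\varphi_C=0$, squared bias accounts for about 40% of its risk.

### 3.3 Confidence limits under perfect agreement

Suppose that two rankings of $n=100$ observations coincide, and take $\alpha=0.05$. Corollary 2.1 gives $\varphi_C\ge0.79$. McDiarmid's inequality, combined with the bound on the expectation in Table 1, gives a limit of about $0.27$. No valid nonrandomized rank procedure can report more than $0.83$, because perfect agreement has probability at least $(1-s)^n$ under $C_s$.

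## 4 Conclusions

The worst case for Spearman's footrule is governed by coin tossing with success probability $s(\varphi_C)$. The comparison is exact at every sample size for convex penalties on overestimation. It is asymptotically sharp for both tail exponents and for the mean squared error. For penalties on underestimation, we have not identified a least favourable copula at fixed $n$.

## A Appendix

Put $\kappa(z,z')=\mathbb I(z\succ z')-\mathbb I(z'\succ z)$. This kernel is antisymmetric, and it is nondecreasing in $z$ for the partial order $\succ$. In the absence of ties it equals $\mathbb I(u'<u)-\mathbb I(v'<v)$. Consequently
$$W_i:=R_i-S_i=\sum_j\kappa(Z_i,Z_j),\qquad w(z):=u-v=\mathrm E\,\kappa(z,Z_1).\tag{A.1}$$

Call a Borel set $H\subseteq[0,1]^2$ an *upper set* if $z\succ z'$ and $z'\in H$ imply $z\in H$. Its arrows are the pairs $z\succ z'$ with $z\in H$ and $z'\notin H$. Let $N_n(H)$ be the number of its arrows in the sample, and let $\theta(H)$ be the probability that $(Z_1,Z_2)$ is one of its arrows. The following are upper sets:
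$$H_0=\{w>0\},\qquad \hat H=\Big\{z:\sum_j\kappa(z,Z_j)>0\Big\},\qquad \check H=\Big\{z:\sum_j\kappa(z,Z_j)\ge0\Big\}.$$

**Lemma A.1.** *For every upper set $H$,*
$$N_n(H)=\sum_{i:\,Z_i\in H}W_i\le D_n,\qquad \theta(H)=\int_Hw\,dC\le\theta .$$
*In particular, $N_n(\hat H)=N_n(\check H)=D_n\le n^2/4$ and $\theta(H_0)=\theta$.*

*Proof.* Sum (A.1) over $Z_i\in H$. The terms with $Z_j\in H$ cancel by antisymmetry. If $Z_j\notin H$, then $Z_j\succ Z_i$ is impossible, so the remaining terms count the arrows. The population identity follows in the same way. Finally, a bipartite graph on $n$ vertices has at most $n^2/4$ edges. ∎

**Lemma A.2.** *Let $\to$ be a measurable relation on any measurable space, all of whose arrows lead from a measurable set $H$ to its complement. For $n$ points on a circle, let $N$ be the number of arrows among them and $J$ the number of pairs removed by cancellation.*

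*(i) The set of removed pairs does not depend on the order of the deletions.*

*(ii) If the points are i.i.d. and $\Pr(z_1\to z_2)=p(1-p)$, then $J\overset d=\min(K,n-K)$ with $K\sim\mathrm{Bin}(n,p)$.*

*(iii) If fixed points are placed in uniformly random order, then $\mathrm E\,J(n-J)=N$.*

*(iv) In the setting of (ii), $\mathrm E\,g(N)\le\mathrm E\,g\{K(n-K)\}$ for every convex $g$.*

*Proof.* Two different available deletions are disjoint, because neighbours are unique and no point is both a head and a tail. An available deletion therefore stays available until it is made. It occurs in every maximal sequence of deletions, and it can be moved to the front of that sequence. Induction on the number of points proves (i). Denote the set of removed ordered pairs of positions by $\mathcal E$.

Call a set $E$ of disjoint ordered pairs of positions *admissible* if it can be listed so that each pair is clockwise consecutive once the earlier pairs have been removed. This notion involves only $n$. The set $\mathcal E$ is always admissible. For admissible $E$,
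$$E\subseteq\mathcal E\iff z_i\to z_j\ \text{ for all }(i,j)\in E.$$
Indeed, if these arrows are present, the pairs of $E$ can be deleted first, and (i) applies. The other direction is immediate.

Given a function $f$, define numbers $c_f(E)$ recursively by $f(|E|)=\sum_{E'\subseteq E}c_f(E')$, where all sets are admissible. Taking $E=\mathcal E$ gives
$$f(J)=\sum_{E\text{ admissible}}c_f(E)\prod_{(i,j)\in E}\mathbb I(z_i\to z_j).$$
Thus, for any exchangeable sequence of points,
$$\mathrm Ef(J)=\sum_{l\ge0}c_{f,l}\,\pi_l,\qquad \pi_l=\Pr(z_1\to z_2,\dots,z_{2l-1}\to z_{2l}),\tag{A.2}$$
where the coefficients $c_{f,l}$ depend only on $f$, $l$ and $n$.

In (ii) we have $\pi_l=\{p(1-p)\}^l$, so the law of $J$ depends only on $n$ and $p$. We may compute it on the space $\{0,1\}$, with the single arrow $1\to0$ and Bernoulli$(p)$ points. There cancellation continues until one symbol is exhausted, so $J=\min(K,n-K)$. This proves (ii).

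For $f(k)=k(n-k)$, the same example gives
$$\sum_lc_{f,l}\{p(1-p)\}^l=n(n-1)p(1-p)\quad\text{for all }p\in[0,1].$$
Hence $c_{f,1}=n(n-1)$ and the other coefficients vanish. In (iii), formula (A.2) then reads $\mathrm EJ(n-J)=n(n-1)\pi_1=N$. Part (iv) follows from (ii), (iii) and Jensen's inequality, conditionally on the unordered sample. ∎

**Lemma A.3.** *Let $D^{(i)}$ be the statistic $D_{n-1}$ computed without observation $i$, and put $\Delta_i=D_n-D^{(i)}$. Then*
$$\sum_{i=1}^n\Big(\Delta_i-\frac{2D_n}n\Big)^2\le nD_n-\frac{4D_n^2}n.$$

*Proof.* Removing observation $i$ changes $W_j$ to $W_j-\kappa(Z_j,Z_i)$. A nonzero $W_j$ therefore keeps its sign or becomes zero.

Suppose that $W_i\ge0$ and $W_j=0$. The relation $Z_j\succ Z_i$ would force $W_j>W_i$, so the new value of $W_j$ is nonnegative. By Lemma A.1, the original set $\check H$ has exactly $D^{(i)}$ arrows in the reduced sample. The same holds for $\hat H$ when $W_i\le0$. Hence
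$$\Delta_i=\begin{cases}\#\{j:W_j<0,\ Z_i\succ Z_j\},&W_i\ge0,\\ \#\{j:W_j>0,\ Z_j\succ Z_i\},&W_i\le0.\end{cases}$$

Write $D=D_n$ and $m=\#\{i:W_i\ne0\}$, and let $Q=\sum_{W_i=0}\Delta_i$. When $W_i=0$ both formulas apply, so $\Delta_i\le m/2$. Thus $Q\le m(n-m)/2$.

Since $D=N_n(\hat H)$, there are $D-Q$ pairs with $Z_i\succ Z_j$ and $W_i>0>W_j$. Each of them satisfies $\Delta_i+\Delta_j\le m$. Summing over these pairs, as in the usual proof of Mantel's theorem, we get
$$\sum_i\Delta_i=2D-Q,\qquad\sum_i\Delta_i^2\le m(D-Q)+\frac{mQ}2 .$$
It follows that
$$\sum_i\Big(\Delta_i-\frac{2D}n\Big)^2\le nD-\frac{4D^2}n-\Big\{(n-m)D+\frac{mQ}2-\frac{4DQ}n\Big\}.$$
The expression in braces is nonnegative, because $D\le n^2/4$ and
$$(n-m)D+\frac{mQ}2\ge2\sqrt{\frac{m(n-m)}2\,DQ}\ge2Q\sqrt D\ge\frac{4DQ}n.\qquad∎$$

**Lemma A.4 (Two standard inequalities).**

*(i) (Efron–Stein; Boucheron, Lugosi and Massart, 2013, Theorem 3.1.) Let $f,f_1,\dots,f_n$ be square-integrable functions of $n$ independent variables, with $f_i$ not depending on the $i$th. Then $\mathrm{Var}f\le\sum_i\mathrm E(f-f_i)^2$.*

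*(ii) (van Trees; Gill and Levit, 1995.) Let $\gamma$ be smooth, and let $\pi$ be a smooth density with compact support in $(0,1)$ and finite Fisher information $\mathcal I(\pi)$. Every possibly randomized estimator $T$ based on $n$ Bernoulli$(p)$ trials satisfies*
$$\int\mathrm E_p\{T-\gamma(p)\}^2\pi(p)\,dp\ge\frac{\big(\int\gamma'\pi\big)^2}{n\int\frac{\pi(p)}{p(1-p)}\,dp+\mathcal I(\pi)}.$$

**Proof of Theorem 2.1.** The first assertion follows from $\theta(H_0)=s(1-s)$ and Lemma A.2(ii). Given $\mathcal S_n$, the sample is in uniformly random order, and both $H_0$ and $\hat H$ are fixed. Lemmas A.2(iii) and A.1 give
$$\mathrm E\{J_n(n-J_n)\mid\mathcal S_n\}=N_n(H_0)\le D_n=N_n(\hat H)=\mathrm E\{\hat J_n(n-\hat J_n)\mid\mathcal S_n\}.\qquad∎$$

**Proof of Theorem 2.2.** By Theorem 2.1 and Jensen's inequality,
$$\mathrm Eg(\varphi_n)\le\mathrm Eg(\varphi_n^*)\le\mathrm Eg\{b_n(J_n)\}=\mathrm Eg\{b_n(K_n)\}.$$
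Under $C_s$, let $K_n$ count the $U_i$ exceeding $1-s$. These observations have $W_i=n-K_n$, and the others have $W_i=-K_n$. Hence $\varphi_n=b_n(K_n)$, and equality holds.

The entries of Table 1 follow from Theorem 2.1 and the binomial moments
$$\mathrm E\,K_n(n-K_n)=n(n-1)\theta,$$
$$\mathrm E\,K_n^2(n-K_n)^2=n(n-1)\theta\{n-1+(n-2)(n-3)\theta\}.\qquad∎$$

**Proof of Theorem 2.3.** (i) The case $s=0$ is trivial. For $\lambda\ge0$, the function $y\mapsto\cosh(\lambda\sqrt{n^2-4y})$ is convex and nonincreasing on $[0,n^2/4]$, as its power series shows. Theorem 2.2 and $s\le\frac12$ give
$$\mathrm E\cosh\{\lambda n(1-2s_n)\}\le\mathrm E\cosh\{\lambda(n-2K_n)\}\le\{(1-s)e^\lambda+se^{-\lambda}\}^n.$$
By Markov's inequality,
$$\Pr(s_n\le t)\le2\{e^{2\lambda t}(1-s+se^{-2\lambda})\}^n .$$
Choose $e^{-2\lambda}=t(1-s)/\{s(1-t)\}$, letting $\lambda\to\infty$ if $t=0$. This proves (2.3). Equality holds for $C_{1/2}$ and $t=0$.

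(ii) Under $C_s$ we have $ns_n=\min(K_n,n-K_n)$, so Stirling's formula gives the lower bound in both cases. For $t<s$, the upper bound is (2.3). It remains to prove the upper bound for $t>s$.

For $p\in[0,\frac12]$ and $\tau=1-4p(1-p)$,
$$\mathrm{kl}(p,s)=\sum_{j\ge1}\frac{\tau^j}{2j(2j-1)}-\frac{\sqrt\tau}2\log\frac{1-s}s-\frac12\log(4\theta).$$
Thus $\mathrm{kl}(p,s)$ is a convex function of $p(1-p)$. Define $\Lambda\{p(1-p)\}=\mathrm{kl}(p,s)$ for $s\le p\le\frac12$, and $\Lambda(y)=0$ for $y\le\theta$. Then $\Lambda$ is continuous, convex and nondecreasing on $(-\infty,\frac14]$.

For large $n$, put $q=\lfloor\sqrt n\rfloor$ and $k=n-q$. Consider the upper set
$$H'=\Big\{z:\sum_{j>k}\kappa(z,Z_j)>0\Big\},$$
and let $\Xi=N_k(H')/k^2$, computed from the first $k$ observations. Condition on the last $q$ observations. By Lemma A.1, $\theta(H')=s'(1-s')$ for some $s'\le s$. With $K\sim\mathrm{Bin}(k,s')$, Lemma A.2(iv) gives
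$$\mathrm E\,e^{k\Lambda(\Xi)}\le\sum_{j=0}^k\Pr(K=j)\,e^{k\Lambda\{j(k-j)/k^2\}}\le k+1.\tag{A.3}$$
To see the last inequality, put $p=\min(j,k-j)/k$. If $p\le s$, the exponential factor is $1$. If $p>s$, then $\Pr(K=j)\le\Pr\{\mathrm{Bin}(k,s)\ge kp\}\le e^{-k\,\mathrm{kl}(p,s)}$. So every term is at most $1$, and (A.3) also holds unconditionally.

Let $\hat w$ and $\tilde w$ be the averages of $\kappa(Z_1,Z_j)$ over $j>k$ and over $2\le j\le k$, respectively. Given $\mathcal S_n$ and $Z_1$, both are means of samples drawn without replacement from numbers in $[-1,1]$ with mean $\bar w=W_1/(n-1)$. Also,
$$\mathbb I(\hat w>0)\,\tilde w\ge\bar w_+-|\hat w-\bar w|-|\tilde w-\bar w|.$$
Lemma A.1 and exchangeability now give
$$\frac{\mathrm E\{N_k(H')\mid\mathcal S_n\}}{k(k-1)}=\mathrm E\{\mathbb I(\hat w>0)\tilde w\mid\mathcal S_n\}\ge\frac{D_n}{n(n-1)}-\frac1{\sqrt q}-\frac1{\sqrt{k-1}}.$$
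Hence $\mathrm E(\Xi\mid\mathcal S_n)\ge s_n(1-s_n)-\delta_n$, where $\delta_n\to0$ depends only on $n$. By (A.3) and the inequalities of Jensen and Markov,
$$\Pr(s_n\ge t)\le(k+1)\exp\big[-k\Lambda\{t(1-t)-\delta_n\}\big].$$
This bound is uniform in $C$ and has the required exponent. ∎

**Proof of Corollary 2.1.** If $s>\bar s$, then $s_n<s$ and $n\,\mathrm{kl}(s_n,s)>\log(2/\alpha)$. If any of the finitely many possible values of $s_n$ has these two properties, apply (2.3) at the largest such value. ∎

**Proof of Theorem 2.4.** Apply Lemma A.4(i) with $f=D_n$ and $f_i=nD^{(i)}/(n-2)$. Then $f-f_i=\frac n{n-2}(\Delta_i-2D_n/n)$, so Lemma A.3 gives
$$(n-2)^2\,\mathrm{Var}D_n\le n^3\,\mathrm ED_n-4n(\mathrm ED_n)^2-4n\,\mathrm{Var}D_n .$$
Therefore
$$\mathrm{Var}D_n\le\frac{n}{n^2+4}\,\mathrm ED_n\,(n^2-4\,\mathrm ED_n).$$
Substituting $D_n=(n^2-1)(1-\varphi_n)/6$ completes the proof. ∎

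**Proof of Theorem 2.5.** The lower bound in (i) follows from the cyclic shift and the last row of Table 1. Steps 1–3 prove the upper bound, and Step 4 proves (ii). All implied constants are absolute. Write $\varepsilon=n^{-1/2}$, $Pf=\int f\,dC$ and $\mathbb P_nf=n^{-1}\sum_if(Z_i)$.

*Step 1: removing a remainder.* Put
$$\eta(z)=\frac1n\sum_j\kappa(z,Z_j)-w(z),\qquad g=(w+\eta)_+-w_+ .$$
By (A.1),
$$\frac{D_n}{n^2}-\theta=T+(\mathbb P_n-P)g,\qquad T=(\mathbb P_n-P)w_++Pg.$$
We bound $(\mathbb P_n-P)g$ by a leave-two-out argument of the kind used for stable algorithms (Feldman and Vondrák, 2018).

Define $g^i$ and $g^{ij}$ by omitting the indicated terms from the sum in $\eta$, keeping the divisor $n$. Each omission changes the function by at most $1/n$. Let
$$\xi_i=g^i(Z_i)-Pg^i,\qquad \xi_i^j=g^{ij}(Z_i)-Pg^{ij}.$$
Both have mean zero given all observations other than $Z_i$, and $\xi_i^j$ does not depend on $Z_j$. Hence, for $i\ne j$,
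$$\mathrm E\,\xi_i\xi_j=\mathrm E(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\le4/n^2 .$$
Moreover, $\mathrm E\xi_i^2\le\sup_z\mathrm E\,g^i(z)^2\le1/n$, and $(\mathbb P_n-P)g$ differs from $n^{-1}\sum_i\xi_i$ by at most $2/n$. Thus
$$\big\|D_n/n^2-\theta-T\big\|_2=O(1/n).\tag{A.4}$$

*Step 2: separating the linear part.* Let $\ell(z)=\Pr(z\succ Z_1)$ and $h(z)=\Pr(Z_1\succ z)$. Put $m=\min(\ell,h)$ and $d=\ell+h$. With $w_-=(-w)_+$, we have
$$\ell=m+w_+,\qquad h=m+w_-,\qquad d=2m+|w|,\qquad\mathrm E\eta^2\le d/n .$$
For each fixed $z$ define
$$a=\frac{\mathrm E(g\eta)}{\mathrm E\eta^2},\qquad \zeta=g-a\eta,\qquad r=\sqrt{a(1-a)},$$
taking $a=\mathbb I(w>0)$ if $\mathrm E\eta^2=0$. Since $g^2\le g\eta\le\eta^2$, we have $0\le a\le1$ and
$$\mathrm E\zeta^2=\mathrm Eg^2-a^2\mathrm E\eta^2\le r^2d/n.\tag{A.5}$$

We next show that $a$ is close to $0$ or $1$ away from the diagonal. We have
$$|g-\mathbb I(w>0)\eta|\le|\eta|\,\mathbb I(|\eta|>|w|).$$
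The Marcinkiewicz–Zygmund inequality and $|\kappa|\le1$ give $\mathrm E\eta^6=O(n^{-2})\,\mathrm E\eta^2$. So $|a-\mathbb I(w>0)|=O(n^{-2}w^{-4})$ when $w\ne0$. Writing $\omega(t)=1/(1+nt^2)$, we obtain
$$|a-\mathbb I(w>0)|+r=O\{\omega(w)\},\qquad |t|\,\omega(t)\le\varepsilon,\qquad\int_{\mathbb R}\omega=\pi\varepsilon.\tag{A.6}$$

We also need $\zeta$ to be nearly orthogonal to linear statistics. Still fixing $z$, put $\kappa_j=\kappa(z,Z_j)$ and $\chi=\mathrm E(\zeta\mid Z_1)-\mathrm E\zeta$. Then $\mathrm E\chi=0$, and $\mathrm E\chi\kappa_1=\mathrm E\zeta\eta=0$ by symmetry. Therefore $n\chi$ is the residual from the least-squares affine regression of $\Gamma(\kappa_1)$ on $\kappa_1$, where
$$\Gamma(t)=\mathrm E(t+\Sigma)_+,\qquad \Sigma=\kappa_2+\dots+\kappa_n.$$
Since $\Sigma$ is an integer, $\Gamma(1)-2\Gamma(0)+\Gamma(-1)=\Pr(\Sigma=0)$. Let $p$ be the smallest of the probabilities that $\kappa_1$ equals $-1$, $0$ or $1$. Interpolating $\Gamma$ at the other two values shows that
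$$n^2\,\mathrm E\chi^2\le p\,\Pr(\Sigma=0)^2.$$
We have $\Pr(|\kappa_1-\kappa_2|=1)\ge p$, so $|\mathrm Ee^{it\kappa_1}|^2\le1-p(1-\cos t)$. If $p>0$, Fourier inversion gives
$$\Pr(\Sigma=0)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-(n-1)pt^2/\pi^2}dt=O\{(np)^{-1/2}\}.$$
In all cases, then, $\mathrm E\chi^2=O(n^{-3})$ uniformly in $z$.

Now $T=(\mathbb P_n-P)\psi+P\zeta$, where
$$\psi(z)=w_+(z)+\int a(z')\kappa(z',z)\,dC(z'),\qquad|\psi|\le2 .$$
For each $z$, we have $\mathrm E\{\zeta(z)(\mathbb P_n-P)\psi\}=\mathrm E\{\chi\,\psi(Z_1)\}=O(n^{-3/2})$. Minkowski's inequality and (A.5) therefore yield
$$n\,\mathrm ET^2\le P\psi^2-(P\psi)^2+\{P(r\sqrt d)\}^2+O(\varepsilon).\tag{A.7}$$

*Step 3: bounding the two parts together.* A prime on a function will denote evaluation at $z'$. Put
$$A(z)=\int_{z'\succ z}a'\,dC(z'),\qquad B(z)=\int_{z\succ z'}(1-a')\,dC(z').$$
If $z'\succ z$, then $u'>u$ and $w'>u'-u-w_-(z)$. The points with $0<u'-u\le w_-(z)$ have mass at most $w_-(z)$. For the remaining points, (A.6) gives $1-a'=O\{\omega(u'-u-w_-(z))\}$. Since $u'$ is uniformly distributed, $0\le h-A\le w_-+O(\varepsilon)$. The symmetric argument applies to $\ell-B$. Hence, uniformly in $z$,
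$$m-O(\varepsilon)\le A\le m+w_-,\qquad m-O(\varepsilon)\le B\le m+w_+ .\tag{A.8}$$

By definition, $\psi=w_++A-(\ell-B)=A+B-m$. By (A.6), $aw_-+(1-a)w_+=O(\varepsilon)$. Together with (A.8), this gives
$$\psi-\{aB+(1-a)A\}=a(A-m)+(1-a)(B-m)=O(\varepsilon).\tag{A.9}$$
Also, $P\psi=\theta+P(aw)=2\theta+O(\varepsilon)$. With double integrals taken against $C\otimes C$, let
$$c=\iint_{z\succ z'}a(1-a')=P(aB)=P\{(1-a)A\}.$$
Integrating (A.9) shows that $c=\theta+O(\varepsilon)$. Since $Pa+P(1-a)=1$, we have the identity
$$c=\iint a(1-a')(B+A'),\tag{A.10}$$
where the integral now extends over all pairs. The integrand is nonnegative. We bound its contributions from two disjoint regions.

The region $z\succ z'$ contributes $P\{aB^2+(1-a)A^2\}$. By convexity and (A.9), this is at least $P\psi^2-O(\varepsilon)$.

The second region is the symmetric set $\Omega$ of pairs for which neither $z\succ z'$ nor $z'\succ z$ holds. By (A.8), symmetrization and the inequality $a(1-a')+a'(1-a)\ge2rr'$, it contributes at least
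$$\iint_\Omega rr'(m+m')-O(\varepsilon).$$
Outside $\Omega$ we have $|w|+|w'|\ge|u-u'|$, so $rr'=O\{\omega(|u-u'|/2)\}$. This bound has integral $O(\varepsilon)$, so we may extend the last integral to all pairs. Using $r|w|=O(\varepsilon)$ and the Cauchy–Schwarz inequality, we find that $\Omega$ contributes at least
$$2P(r)P(rm)-O(\varepsilon)=P(r)P(rd)-O(\varepsilon)\ge\{P(r\sqrt d)\}^2-O(\varepsilon).$$

Thus (A.10) implies
$$P\psi^2+\{P(r\sqrt d)\}^2\le\theta+O(\varepsilon).$$
By (A.7), $n\,\mathrm ET^2\le\theta-4\theta^2+O(\varepsilon)$. Since $\varphi_n-\varphi_C=-6(D_n/n^2-\theta)+O(n^{-2})$, part (i) now follows from (A.4).

*Step 4: the minimax lower bound.* Let $\xi$ be uniform on $[0,1]$. Independently of $\xi$, set $(X,Y)=(1+\xi,\xi)$ with probability $p$, and $(X,Y)=(\xi,1+\xi)$ otherwise. The margins are continuous and the copula is $C_p$, with footrule $\gamma(p)=1-6p(1-p)$. A sample is equivalent to $n$ Bernoulli$(p)$ trials together with independent noise.

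Let $x$ be an interior point of $I$. Apply Lemma A.4(ii) with $\pi$ supported in a small neighbourhood of $p_0=s(x)$. Let $n\to\infty$, and then shrink the neighbourhood. The lower limit of the normalized minimax risk is at least
$$\gamma'(p_0)^2p_0(1-p_0)=36(1-2p_0)^2p_0(1-p_0)=\sigma^2(x).$$
Taking the supremum over $x$ and comparing with (i) proves (ii). ∎

## References

Ansari, J., Rockel, M., 2026. The exact Spearman rho–footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation. arXiv:2608.20176.

Birnbaum, Z.W., Klose, O.M., 1957. Bounds for the variance of the Mann–Whitney statistic. *Ann. Math. Statist.* 28, 933–945.

Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

Clarke, R.J., Steingrímsson, E., Zeng, J., 1997. New Euler–Mahonian statistics on permutations and words. *Adv. Appl. Math.* 18, 237–270.

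Daniels, H.E., Kendall, M.G., 1947. The significance of rank correlations where parental correlation exists. *Biometrika* 34, 197–208.

Diaconis, P., Graham, R.L., 1977. Spearman's footrule as a measure of disarray. *J. R. Stat. Soc. B* 39, 262–268.

Feldman, V., Vondrák, J., 2018. Generalization bounds for uniformly stable algorithms. *Advances in Neural Information Processing Systems* 31.

Genest, C., Nešlehová, J., Ben Ghorbal, N., 2010. Spearman's footrule and Gini's gamma: a review with complements. *J. Nonparametr. Stat.* 22, 937–954.

Genest, C., Segers, J., 2010. On the covariance of the asymptotic empirical copula process. *J. Multivariate Anal.* 101, 1837–1845.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Greene, C., Kleitman, D.J., 1976. Strong versions of Sperner's theorem. *J. Combin. Theory A* 20, 80–88.

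Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

McDiarmid, C., 1989. On the method of bounded differences. In: *Surveys in Combinatorics*. Cambridge University Press, 148–188.

Stanley, R.P., 1995. A symmetric function generalization of the chromatic polynomial of a graph. *Adv. Math.* 111, 166–194.

Stanley, R.P., Stembridge, J.R., 1993. On immanants of Jacobi–Trudi matrices and permutations with restricted position. *J. Combin. Theory A* 62, 261–279.

Xia, L., Guan, L., Xu, W., 2025. Asymptotic representations for Spearman's footrule correlation coefficient. arXiv:2505.01825.
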